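# The optimal Dai–Liao parameter at a small fixed step length for systems of equations with symmetric positive definite Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how fast the Dai–Liao (DL) conjugate gradient method solves a system of equations when the step length $\alpha$ and the DL parameter $t$ are constant and no line search is used. For symmetric linear systems with eigenvalues in $[m,L]$, $0<m<L$, the worst-case convergence exponent is $(1+o(1))\min\{\alpha t,m/t\}$ as $\alpha L,\alpha t\to0$, uniformly in the dimension and in $L/m$. The choice $t=\sqrt{m/\alpha}$ is asymptotically optimal among constant parameters in $(0,1/\alpha)$. When $\alpha L$ is a small absolute constant, it needs $O(\sqrt{L/m})$ function evaluations per digit. The convergence bound also holds locally for continuously differentiable systems with such a Jacobian at the solution. At any fixed step length, the adaptive parameters of Waziri–Ahmed–Sabi'u, Hager–Zhang and Dai–Kou need order $L/m$ evaluations per digit in the worst case.

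**Mathematics Subject Classification** 65H10 · 65K05 · 90C53

## 1 Introduction

Consider the system of equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Conjugate gradient (CG) methods suit large instances of (1), since they store a few vectors and use only values of $F$. They generate the iterates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k. \tag{2}$$

With $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$, the direction of Dai and Liao [8] is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{(y_{k-1}-ts_{k-1})^TF_k}{d_{k-1}^Ty_{k-1}}. \tag{3}$$

It satisfies the conjugacy condition

$$d_k^Ty_{k-1}=-tF_k^Ts_{k-1}. \tag{4}$$

Andrei [1] asked for the best choice of $t$. The method of Hager and Zhang [11] corresponds to $t=2\|y\|^2/s^Ty$, and the principal method of Dai and Kou [7] to $t=\|y\|^2/s^Ty$. Babaie-Kafaki and Ghanbari [3,4] derived further choices from the eigenvalues and singular values of the search direction matrix. This approach is surveyed in [2] and continued in [5].

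For problem (1), Waziri, Ahmed and Sabi'u [16] replaced $y$ by a modified secant vector $z$, computed from $f=\frac12\|F\|^2$, and proposed

$$t=\xi\frac{\|z_{k-1}\|^2}{s_{k-1}^Tz_{k-1}}-\gamma\frac{s_{k-1}^Tz_{k-1}}{\|s_{k-1}\|^2}. \tag{5}$$

Their setting gives $t$ a special role. In minimization, an accurate line search makes $F_k^Ts_{k-1}$ small, so $t$ has little effect on (3). The line search of [16] only backtracks on $\|F\|$, and the step length stays constant as long as the first trial is accepted. This suggests a question: *with a fixed step length, can the parameter $t$ alone produce the $\sqrt{L/m}$ behaviour of a CG method, and which $t$ is best?*

CG methods without line search were studied by Sun and Zhang [15], and with constant steps by Dai [6], with global convergence as the aim. Das Gupta et al. [9] obtained worst-case rates for two classical formulas under exact line search. Karimi and Vavasis [12] secured acceleration by combining CG with accelerated gradient steps. Goujaud et al. [10] wrote a CG-type method for quadratics as a heavy ball method with Polyak step lengths. The accelerated order itself is classical for linear CG and for the heavy ball method [14]. To our knowledge, it has not been proved for the DL formula with a fixed step.

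Here, we take $\alpha_k=\alpha$ and put

$$r=\min\{\alpha t,\ m/t\},\qquad t^*=\sqrt{m/\alpha}. \tag{6}$$

For symmetric linear systems with eigenvalues in $[m,L]$, and for small $\alpha L$ and $\alpha t$, we prove that the worst-case convergence factor is $\exp(-(1+o(1))r)$. At $t=t^*$ the exponent is asymptotically $\sqrt{\alpha m}$, as for the optimally tuned heavy ball method with the same step. The required smallness does not depend on $n$ or $L/m$.

The analysis starts from a feature of [16], where $F$ is treated as the gradient of $f$. This is generally false for the Euclidean inner product, but true for the inner product defined by a symmetric positive definite Jacobian. In that geometry, (4) is an orthogonality relation.

Throughout, $\|\cdot\|$ is the Euclidean norm. Section 2 presents the method, and Sect. 3 proves its rate of convergence. Section 4 gives matching lower bounds and a comparison with (5). Section 5 concludes.

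## 2 Proposed method and its algorithm

Let $F(x)=A(x-x^*)$, where $A$ is symmetric with eigenvalues in $[m,L]$, $m>0$. Fix $\alpha,t>0$ and set

$$B=\alpha A,\quad \mu=\alpha m,\quad \theta=\alpha t,\quad e_k=A^{1/2}(x_k-x^*),\quad \delta_k=e_{k+1}-e_k,\quad g_k=Be_k. \tag{7}$$

Then (2)–(4) become

$$\delta_k=-g_k+\beta_k\delta_{k-1},\qquad(\delta_k+\theta e_k)^T\delta_{k-1}=0,\qquad k\ge1. \tag{8}$$

Equivalently,

$$\delta_k=-\Pi_kg_k-\theta(I-\Pi_k)e_k, \tag{9}$$

where $\Pi_k$ is the orthogonal projector onto $\delta_{k-1}^\perp$. The start $d_0=-F_0$ is (9) with $\Pi_0=I$. In the analysis we allow any orthogonal projector $\Pi_0$, which also covers a start from an arbitrary previous step.

We use the following notation:

$$\begin{gathered}E_k=e_k^TBe_k=\alpha\|F_k\|^2,\qquad K_k=\|\delta_k\|^2=s_k^Ty_k,\qquad T_k=\delta_k^TB\delta_k,\\ V_k=E_k-K_k,\qquad N_k=E_k+K_k,\qquad b_k=\beta_{k+1}-1,\qquad X_k=b_kK_k,\\ a_k=\delta_{k+1}-\delta_k,\qquad h_k=\tfrac12(g_k+g_{k+1}),\qquad u_k=g_k^T\delta_k,\qquad w_k=a_k^T\delta_k.\end{gathered}$$

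**Proposition 2.1** *If $e_k\ne0$, then $\delta_k\neq0$ and*

$$w_k=u_k+\theta V_k, \tag{10}$$

$$X_k=2h_k^T\delta_k+\theta V_k=2w_k+T_k-\theta V_k, \tag{11}$$

$$b_kw_k=\|a_k\|^2-T_k+u_{k+1}-u_k, \tag{12}$$

$$V_{k+1}=(1-2\theta)V_k+T_k-\|a_k\|^2, \tag{13}$$

$$\theta\left(\|e_k\|^2-\|e_{k+1}\|^2\right)=(2+\theta)K_k+2w_k. \tag{14}$$

*Proof* By (9), the vectors $\delta_k+g_k=(I-\Pi_k)(g_k-\theta e_k)$ and $\delta_k+\theta e_k=-\Pi_k(g_k-\theta e_k)$ are orthogonal. Thus
$$K_k+u_k+\theta e_k^T\delta_k+\theta E_k=0,$$
so $\delta_k\ne0$. From (8), $w_k=-\theta e_k^T\delta_k-(1+\theta)K_k$. This gives (10) and (14).

Next, $a_k=-g_{k+1}+b_k\delta_k$ and $g_{k+1}^T\delta_k=u_k+T_k$. Taking inner products of $a_k$ with $\delta_k$ and with itself gives (11) and (12). Finally, (13) follows from (10) and

$$E_{k+1}-E_k=2u_k+T_k,\qquad K_{k+1}-K_k=2w_k+\|a_k\|^2. \tag{15}$$

□

**Remark 2.2** The following observation motivates (6). If the last two terms of (13) cancel on average, then $V_k$ decays with exponent $2\theta$. Once $K_k\approx E_k$, (14) makes $\|e_k\|^2$ decay with exponent at least about $2\mu/\theta$. The two exponents agree at $t=t^*$.

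The difficulty is to prove this cancellation. The term $T_k$ can be of order $\alpha LK_k$, which may far exceed $\theta N_k$ when $L/m$ is large.

**Algorithm 2.3** A fixed-step Dai–Liao method

**Step 1** Choose $x_0$, $\alpha>0$ and $t>0$ (recommended: $t=t^*$). Set $k=0$.

**Step 2** Evaluate $F_k$, and stop if it vanishes. Otherwise, obtain $d_k$ from (3).

**Step 3** Set $x_{k+1}=x_k+\alpha d_k$, increase $k$ by one and return to **Step 2**.

Each iteration uses one evaluation of $F$.

## 3 Convergence analysis

We work under two assumptions.

**Assumption 3.1** $F$ is continuously differentiable near a solution $x^*$, and $A=F'(x^*)$ is symmetric with eigenvalues in $[m,L]$, $m>0$.

**Assumption 3.2** For some $\varepsilon\in(0,1)$, we have $\max\{\sqrt{\alpha L},\alpha t\}\le c_0\varepsilon^4$. Here $c_0>0$ is a sufficiently small absolute constant, fixed by the proofs below.

Up to and including Theorem 3.7, $F$ is linear and $x_0\ne x^*$. Choose an integer $J$ such that $\tau=1/J$ lies in $[c_0\varepsilon^4,2c_0\varepsilon^4]$. Then $\|B\|\le\tau^2$ and $\theta\le\tau$. The letter $C$ denotes absolute constants, independent of $c_0$, which may change between occurrences. From (9)–(11),

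$$K_k\le\tau^2E_k+\theta^2\|e_k\|^2,\quad T_k\le\tau^2K_k,\quad |u_k|\le\tau N_k,\quad|w_k|\le2\tau N_k, \tag{16}$$

$$|X_k|\le2\|a_k\|\sqrt{K_k}+\tau^2K_k+\theta N_k,\qquad |b_kT_k|\le\tau^2|X_k|. \tag{17}$$

In particular $\|\delta_k\|<\|e_k\|$, so $e_k\neq0$ and $\delta_k\neq0$ for all $k$.

Fix integers $0\le p<q$. Sums without limits run over $p\le k<q$, and
$$S=\theta\sum N_k+N_p+N_q.$$
Our aim is the cancellation estimate

$$\sum\left(T_k-\|a_k\|^2\right)\le C\sqrt\tau\,S. \tag{18}$$

Call $k\in[p,q-1]$ *slow* if $\sqrt\tau K_k\le\theta N_k$. For every integer $k$, let
$$\chi_k=\exp\left(-4\tau\operatorname{dist}(k,\text{slow indices})\right),$$
with $\chi_k=0$ if there are no slow indices. Define
$$G_k=\chi_k\left(\|a_k\|^2+\tau^2K_k\right)+(1-\chi_k)b_k^2K_k.$$

**Lemma 3.3** *We have*
$$\sum\left(T_k-\|a_k\|^2\right)\le\tfrac12\sum b_kT_k-\tfrac14\sum G_k+C\sqrt\tau\,S.$$

*Proof* Put $\rho_k=b_kw_k+\frac12b_kT_k$. By (12) and (16), it suffices to prove $\sum\rho_k\ge\frac14\sum G_k-C\sqrt\tau S$. By (11),
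$$\rho_k=\tfrac12b_k^2K_k+\tfrac12b_k\theta V_k\ge\tfrac14b_k^2K_k-\frac{(\theta N_k)^2}{4K_k}.$$
Since $1-\chi_k$ vanishes at slow indices,

$$\sum(1-\chi_k)\rho_k\ge\tfrac14\sum(1-\chi_k)b_k^2K_k-\sqrt\tau S. \tag{19}$$

On the other hand, (10), (12) and (13) give
$$b_kw_k=(1+\theta)\left(\|a_k\|^2-T_k\right)+2\theta^2V_k+w_{k+1}-w_k.$$
Together with (16) and (17), this implies

$$\rho_k\ge\tfrac34\|a_k\|^2-2\tau^2K_k-3\tau\theta N_k+w_{k+1}-w_k. \tag{20}$$

Write $\chi_k'=\chi_k-\chi_{k-1}$ and $\chi_k''=\chi'_{k+1}-\chi'_k$, so that $|\chi_k'|\le5\tau\chi_k$. We sum by parts, substitute $2w_k=K_{k+1}-K_k-\|a_k\|^2$, and sum by parts again. Bounding the boundary terms by (16), we get

$$\sum\chi_k(w_{k+1}-w_k)\ge\tfrac12\sum\chi_k'\|a_k\|^2+\tfrac12\sum\chi_k''K_{k+1}-C\tau(N_p+N_q). \tag{21}$$

If $k$ is not slow, then $\chi_k''\ge(2\cosh4\tau-2)\chi_k\ge16\tau^2\chi_k$. If $k$ is slow, then $\chi_k=1$ and $\chi_k''\ge16\tau^2-9\tau$. Moreover,
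$$\tfrac12K_k-\|a_k\|^2\le K_{k+1}\le2K_k+2\|a_k\|^2.$$
Hence, in both cases,
$$\tfrac12\chi_k''K_{k+1}\ge\chi_k\left(4\tau^2K_k-10\tau\|a_k\|^2\right)-9\sqrt\tau\,\theta N_k.$$
Now (20) and (21) yield
$$\sum\chi_k\rho_k\ge\tfrac14\sum\chi_k\left(\|a_k\|^2+\tau^2K_k\right)-C\sqrt\tau S.$$
Adding (19) finishes the proof. □

It remains to bound $\sum b_kT_k$. Set $D_k=G_k+\theta N_k$ for $p<k<q$, and
$$D_p=G_p+\theta N_p+N_p,\qquad D_q=N_q.$$
Set $D_k=0$ for all other integers. Then $\sum_{j\in\mathbb Z}D_j=\sum G_k+S$.

Call $k\in[p,q]$ *exceptional* if $k=q$ or $K_k<\theta N_k$, and *regular* otherwise. An exceptional index $k<q$ is slow, so $\chi_k=1$. Therefore (11), (16) and (17) give, for exceptional $k$,

$$K_k\le D_k,\qquad |X_k|\le CD_k,\qquad\text{and}\quad K_{k+1}\le2D_k\ \text{ if }k<q. \tag{22}$$

For regular $k$,

$$b_k^2K_k\le CD_k. \tag{23}$$

Indeed, (23) follows from the definition of $G_k$ if $\chi_k\le\frac12$, and from (17) and $\theta N_k\le K_k$ otherwise. Consequently, for all $k\in[p,q]$,

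$$|X_k|\le C\left(\sqrt{K_kD_k}+D_k\right). \tag{24}$$

**Lemma 3.4** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $k\in[p,q]$, let $M\geq1$ be an integer, and put $\Sigma=\sum_{|j-k|\le MJ}D_j$. If $MJ\Sigma\le c_1K_k$, then every $j$ with $|j-k|\le MJ$ is a regular index in $[p,q]$ and satisfies $|K_j-K_k|\le\frac12K_k$.*

*Proof* Put $P_j=K_j+u_j$. By (10) and (11), $2u_j=X_j-T_j-\theta V_j$. So (24) gives
$$|P_j-K_j|\le\tfrac1{20}K_j+CD_j,\qquad p\le j\le q.$$
By (11), (12) and (15), $P_{j+1}-P_j=X_j+\theta V_j+b_jw_j$. For regular $j$, (11) gives $|b_jw_j|\le\frac12b_j^2K_j+|X_j|$, and hence
$$|P_{j+1}-P_j|\le C\left(\sqrt{K_jD_j}+D_j\right).$$

The index $k$ is regular by (22). Let $[i,i']$ be the largest interval containing $k$, inside $[p,q]\cap[k-MJ,k+MJ]$, such that $i,\dots,i'-1$ are regular. Let $K^*$ be the maximum of $K_j$ on it. For $j\in[i,i']$ and small $c_1$, the Cauchy–Schwarz inequality gives
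$$|K_j-K_k|\le\tfrac1{10}K^*+C\Sigma+C\sqrt{MJK^*\Sigma}\le\tfrac15K^*+\tfrac15K_k.$$
Thus $K^*\le\frac32K_k$, and $|K_j-K_k|\le\frac12K_k$ on $[i,i']$.

If $i'$ is exceptional, or $i=p$, or $i-1$ is an exceptional index of the window, then (22) and $K_p\le D_p$ give $\frac12K_k\le2\Sigma$. This is impossible for $c_1<\frac14$. Hence $[i,i']$ is the whole window, and all its indices are regular. □

Define
$$\Psi=B(4I-B)^{-1},\qquad\bar D_k=\sum_{j\in\mathbb Z}\frac{D_j}{(1+\tau|j-k|)^2},\qquad c_2=c_1/4.$$
Identity (11) controls $h_j^T\delta_j$. The next lemma shows that this control, at many indices $j$, also controls the weighted product $\delta_k^T\Psi h_k$.

**Lemma 3.5** *If $k\in[p,q]$ and $\bar D_k\le c_2\tau K_k$, then*
$$\|h_k\|\le C\tau\sqrt{K_k},\qquad|\delta_k^T\Psi h_k|\le C\tau^{5/2}\sqrt{K_k\bar D_k}.$$

*Proof* Write $K=K_k$ and $\sigma=(\bar D_k/(\tau K))^{1/2}$. From (8),

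$$\begin{aligned}\delta_{j+1}&=(I-\tfrac12B)\delta_j-h_j+b_j\delta_j,\\ h_{j+1}&=B(I-\tfrac14B)\delta_j+(I-\tfrac12B)h_j+\tfrac12b_jB\delta_j.\end{aligned} \tag{25}$$

For $\zeta_j=(\delta_j,h_j/\tau)$, this means $\|\zeta_{j+1}-R\zeta_j\|\le2|b_j|\sqrt{K_j}$, where $R$ is the linear map obtained by putting $b_j=0$. Write an eigenvalue of $B$ as $4\sin^2(\omega/2)$, with $0<\omega\le1.1\tau$. On its eigenspace,

$$R^i=\begin{pmatrix}\cos i\omega&-\tau\sin i\omega/\sin\omega\\ \tau^{-1}\sin\omega\sin i\omega&\cos i\omega\end{pmatrix},\qquad i\in\mathbb Z. \tag{26}$$

So $\|R^i\|\le C(1+\tau|i|)$. Let $\tilde\zeta_i=(\tilde\delta_i,\tilde h_i/\tau)=R^i\zeta_k$.

Call an integer $M\ge1$ admissible if $4M^3\sigma^2\le c_1$. The value $M=1$ is admissible. Since $\Sigma\le4M^2\bar D_k$, Lemma 3.4 applies to every admissible $M$. For such $M$, (11), (23) and the Cauchy–Schwarz inequality give

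$$\sum_{|j-k|\le MJ}|b_j|\sqrt{K_j}\le CM^{3/2}\sigma\sqrt K,\qquad\sum_{|j-k|\le MJ}|h_j^T\delta_j|\le CM^{3/2}\sigma K. \tag{27}$$

Iterating (25) forwards and backwards, we obtain

$$\|\tilde\zeta_i-\zeta_{k+i}\|\le CM^{5/2}\sigma\sqrt K,\qquad|i|\le MJ. \tag{28}$$

Taking $M=1$ gives $\|\tilde\delta_J\|\le C\sqrt K$. Since $\tau\sin J\omega/\sin\omega\ge\frac12$, the first row of (26) yields $\|h_k\|\le C\tau\sqrt K$. This is the first assertion.

It follows that $\|\tilde\zeta_i\|\le CM\sqrt K$ for $|i|\le MJ$ and every $M\geq1$. We claim that

$$\sum_{|i|\le MJ}|\tilde h_i^T\tilde\delta_i|\le CM^{9/2}\sigma K\qquad\text{for every }M\ge1. \tag{29}$$

For admissible $M$, (28) gives $|\tilde h_i^T\tilde\delta_i-h_{k+i}^T\delta_{k+i}|\le C\tau M^{7/2}\sigma K$, and (29) follows from (27). For other $M$, the sum is at most $CM^3K$. This suffices because $M^{3/2}\sigma>\sqrt{c_2}$.

Fix a smooth even function $\varphi$, equal to $1$ on $[-4,4]$ and to $0$ outside $[-5,5]$. Let $\phi_i=\phi_{-i}$ be the Fourier coefficients of $\varphi(v/\tau)\tan^2(v/4)$ on $[-\pi,\pi]$. This function is $O(\tau^2)$, its sixth derivative is $O(\tau^{-4})$, and its support has length at most $10\tau$. Therefore
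$$|\phi_i|\le C\tau^3(1+\tau|i|)^{-6},\qquad\sum_{i\in\mathbb Z}\phi_i\cos2i\omega=\tan^2(\omega/2)\quad(0\le\omega\le2\tau).$$

By (26), on each eigenspace the part of $\tilde h_i^T\tilde\delta_i$ that is even in $i$ equals $\cos(2i\omega)\,h_k^T\delta_k$. The corresponding eigenvalue of $\Psi$ is $\tan^2(\omega/2)$. Grouping the indices by $(M-1)J\le|i|<MJ$ and using (29), we conclude that
$$|\delta_k^T\Psi h_k|=\Big|\sum_{i\in\mathbb Z}\phi_i\,\tilde h_i^T\tilde\delta_i\Big|\le C\tau^3\sigma K\sum_{M\ge1}M^{-3/2}.$$
This is the second assertion. □

**Lemma 3.6** *We have $\sum b_kT_k\le C\tau\left(\sum G_k+S\right)$. Consequently, (18) holds.*

*Proof* Let $W_k=\frac14T_k+h_k^T(4I-B)^{-1}h_k\geq0$. This is a weighted form of the classical quadratic invariant of the undamped two-step recursion; compare [13]. It can also be written as
$$W_k=\delta_k^T\Psi\delta_k+g_k^T(4I-B)^{-1}g_{k+1}.$$
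Using $a_k+g_{k+1}=b_k\delta_k$ and then (25), we find
$$W_{k+1}-W_k=b_k\delta_k^T\Psi(\delta_k+\delta_{k+1})=\tfrac12b_kT_k-b_k\delta_k^T\Psi h_k+b_k^2\delta_k^T\Psi\delta_k.$$
Hence

$$\tfrac12b_kT_k\le W_{k+1}-W_k+|b_k|\,|\delta_k^T\Psi h_k|. \tag{30}$$

By Lemma 3.5, there is an absolute constant $C_0$ such that $W_k\le C_0\tau^2K_k$ whenever $\bar D_k\le c_2\tau K_k$. Put $\hat W_k=\min\{W_k,C_0\tau^2K_k\}$.

Divide $[p,q]$ into consecutive blocks $[i,i']$ of length $J$, the last possibly shorter. Within a block, the numbers $\bar D_j$ differ by a factor of at most $4$. Let $k$ maximize $K_j$ on the block. We claim that

$$\tfrac12\sum_{j=i}^{i'-1}b_jT_j\le\hat W_{i'}-\hat W_i+C\tau\bar D_k. \tag{31}$$

Suppose first that $\bar D_k>c_2\tau K_k/8$. Then $\hat W_i\le C\tau\bar D_k$. By (17) and (24), the left side of (31) is at most
$$C\tau^2\left(\sqrt{JK_k\bar D_k}+\bar D_k\right)\le C\tau\bar D_k.$$
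So (31) holds in this case.

Otherwise, Lemma 3.4 with $M=1$ shows that every $j$ in the block is regular and has $K_j\ge K_k/2$. Thus $\bar D_j\le c_2\tau K_j$ and $\hat W_j=W_j$ throughout the block. By Lemma 3.5 and (23),
$$\sum_{j=i}^{i'-1}|b_j|\,|\delta_j^T\Psi h_j|\le C\tau^{5/2}\sqrt{\bar D_k}\sum_{j=i}^{i'-1}\sqrt{D_j}\le C\tau^2\bar D_k.$$
Now (31) follows from (30).

We add (31) over the blocks. The terms $\bar D_k$ sum to at most $C\sum_{j\in\mathbb Z}D_j$, and $\hat W_q\le C_0\tau^2N_q$. This proves the first assertion. For small $\tau$, inserting it in Lemma 3.3 gives (18). □

We measure errors in the norm $\|v\|_*^2=\|Av\|^2+\alpha t^2v^TAv$.

**Theorem 3.7** *Suppose Assumptions 3.1 and 3.2 hold and $F(x)=A(x-x^*)$. Then Algorithm 2.3 satisfies*

$$\|x_k-x^*\|_*\le19\,\varepsilon^{-1/2}\exp\left(-(1-\varepsilon)rk\right)\|x_0-x^*\|_*. \tag{32}$$

*The same bound holds for every initial projector $\Pi_0$ in (9). For $t=t^*$,*

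$$\|F_k\|\le27\,\varepsilon^{-1/2}\exp\left(-(1-\varepsilon)\sqrt{\alpha m}\,k\right)\|F_0\|. \tag{33}$$

*Proof* From (13) and (18), and from (14) and (16), respectively,

$$V_q-V_p+2\theta\sum V_k\le C\sqrt\tau S, \tag{34}$$

$$\theta^2\left(\|e_q\|^2-\|e_p\|^2\right)+2\theta\sum K_k\le4\tau S. \tag{35}$$

Let $Z_k=E_k+\theta^2\|e_k\|^2=\alpha\|x_k-x^*\|_*^2$. By (16), $N_k\le2Z_k$ and $0\le V_k+2\theta^2\|e_k\|^2\le2Z_k$. Adding twice (35) to (34) gives $\theta\sum N_k\le Z_p+C\sqrt\tau S$. Hence

$$S\le C(Z_p+Z_q). \tag{36}$$

Now define
$$\nu=\max\{0,(1+\tfrac\varepsilon2)\theta^2-\mu\},\qquad Y_k=E_k+\nu\|e_k\|^2,\qquad\Phi_k=Y_k-K_k.$$
We have $\nu\le2\theta^2$ and $Y_k\ge(1+\frac\varepsilon2)\theta^2\|e_k\|^2$. So (16) gives $K_k\le(1-\frac\varepsilon4)Y_k$, and

$$\tfrac\varepsilon8Z_k\le\Phi_k\le2Z_k. \tag{37}$$

Let $r'=\theta\mu/(\mu+\nu)$. Then
$$r'\ge\frac r{1+\varepsilon/2},\qquad \theta E_k\ge r'Y_k,\qquad \theta-\frac\nu\theta\le r',$$
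where the last inequality uses $\theta^2\le\mu+\nu$. Adding $\nu/\theta^2$ times (35) to (34), we therefore get
$$\Phi_q-\Phi_p+2r'\sum\Phi_k\le C\sqrt\tau S.$$
By (36), (37) and $\tau\le2c_0\varepsilon^4$, the right side is at most $\frac\varepsilon2(\Phi_p+\Phi_q)$ when $c_0$ is small. Thus, for all $p<q$,

$$(1-\tfrac\varepsilon2)\Phi_q+2r'\sum_{k=p}^{q-1}\Phi_k\le(1+\tfrac\varepsilon2)\Phi_p. \tag{38}$$

Put $\lambda=2r'/(1+\frac\varepsilon2)$, so that $2(1-\varepsilon)r\le\lambda<1$. Let $U_p=\sum_{k\ge p}\Phi_k$. By (38), $\Phi_q\le3\Phi_p$ and $\lambda U_p\le\Phi_p$. Hence $U_{p+1}\le(1-\lambda)U_p$. With $l=\lceil1/\lambda\rceil$ and $q\ge l$, it follows that
$$\Phi_q\le\frac3lU_{q-l}\le3\exp(2-\lambda q)\,\Phi_0.$$
The final bound also holds for $q<l$, since $\Phi_q\le3\Phi_0$. Combining it with (37) proves (32).

For $t=t^*$, we have $\|F_k\|\le\|x_k-x^*\|_*\le\sqrt2\|F_k\|$, which gives (33). □

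Taking $\varepsilon=\frac12$, $\alpha=(c_0/16)^2/L$ and $t=t^*$ yields $O(\sqrt{L/m})$ evaluations per digit. We now turn to nonlinear systems.

**Theorem 3.8** *Suppose Assumptions 3.1 and 3.2 hold. For every $x_0\ne x^*$ sufficiently close to $x^*$, Algorithm 2.3 is well defined and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\left(-(1-\varepsilon)r\right).$$

*Proof* With $\hat s=s_{k-1}/\|s_{k-1}\|$ and $\hat y=y_{k-1}/\|s_{k-1}\|$, the step is
$$s_k=-\alpha F_k+\alpha\frac{(\hat y-t\hat s)^TF_k}{\hat s^T\hat y}\hat s.$$
As $x_{k-1},x_k\to x^*$, we have, uniformly,
$$\hat y=A\hat s+o(1),\qquad F_k=A(x_k-x^*)+o(\|x_k-x^*\|).$$

For the linearized system, the step is continuous in $(x_k-x^*,\hat s)$ and homogeneous in $x_k-x^*$. Neither the step nor the next error vanishes when $x_k\ne x^*$. The normalized pairs form a compact set. Hence, for fixed $l$, the next $l$ nonlinear iterates are well defined and differ from the linearized ones by $o(\|x_k-x^*\|)$, uniformly.

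Let $\exp(-(1-\varepsilon)r)<\varrho<1$, and choose $l$ such that
$$19\,\varepsilon^{-1/2}\exp\left(-(1-\varepsilon)r(l-1)\right)<\varrho^l.$$
If $x_{k-1}$ and $x_k$ lie in a sufficiently small $\|\cdot\|_*$-ball about $x^*$, then (32) gives
$$\max\{\|x_{k+l-1}-x^*\|_*,\ \|x_{k+l}-x^*\|_*\}\le\varrho^l\|x_k-x^*\|_*.$$
Induction from $k=1$ proves convergence. The argument then applies to a tail of the sequence for every such $\varrho$. □

**Remark 3.9** A simple safeguard gives global convergence when $F'$ is continuous and symmetric, with eigenvalues in $[m,L]$, on all of $\mathbb R^n$. Take $t=t^*$, let Assumption 3.2 hold with $\varepsilon=\frac12$, and restart every $l=\lceil10/\sqrt{\alpha m}\rceil$ iterations. If a cycle fails to halve $\|F\|$, discard it and take $l$ steps $x\leftarrow x-\alpha F(x)$ instead.

Each replacement step multiplies $\|F\|$ by at most $1-\alpha m$, so the method converges from every starting point. By (33) and the approximation argument of Theorem 3.8, only finitely many cycles are discarded.

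## 4 Comparison result

We compare the parameters through exact examples; no numerical experiments are used. Let $m<L$. Define $Q(\alpha,t)$ as the supremum of $\limsup_k\|F_k\|^{1/k}$ for Algorithm 2.3, over all starting points and all symmetric linear systems with eigenvalues in $[m,L]$. A run that terminates is assigned the value $0$.

**Theorem 4.1** *Let $\alpha L<1$ and $0<t<1/\alpha$. Then $Q(\alpha,t)\ge1-\alpha t$. If $t>t^*$, then also*

$$Q(\alpha,t)^2\ge(1-\alpha m)\frac{t-m}{t+m}. \tag{39}$$

*In particular, $Q(\alpha,t)\ge1-\sqrt{\alpha m}$ for all $t\in(0,1/\alpha)$. Under Assumption 3.2,*

$$(1-\varepsilon)\min\{\alpha t,m/t\}\le-\ln Q(\alpha,t)\le(1+\varepsilon)\min\{\alpha t,m/t\}. \tag{40}$$

*Proof* For the scalar equation $mx=0$, (9) gives $e_{k+1}=(1-\theta)e_k$ for $k\ge1$. This proves the first bound.

Now let $\mu<\theta^2<1$. Take $B=\operatorname{diag}(\mu,\mu+\eta)$ with small $\eta>0$, and $e_0=(1,1)^T$. Put
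$$v_k=\frac{\det(e_k,\delta_{k-1})}{e_k^T\delta_{k-1}}.$$
By (9), $v_{k+1}$ is determined by $v_k$, the polar angle of $e_k$, and $\eta$. For bounded $v_k$ and small $\eta$, we have $e_{k+1}^T\delta_k<0$, and this dependence is smooth. Computing (9) at $\eta=0$ gives

$$v_{k+1}=H(v_k)+O(\eta),\qquad H(v)=\frac{(\theta-\mu)v}{\theta(1-\theta)+\mu(1-\mu)v^2}, \tag{41}$$

$$\frac{\|e_{k+1}\|^2}{\|e_k\|^2}=\frac{(1-\theta)^2+(1-\mu)^2v_k^2}{1+v_k^2}+O(\eta). \tag{42}$$

In this proof, the implied constants may depend on $\theta$ and $\mu$.

We first show that $v_k$ leaves a fixed neighbourhood of zero. We have $0<v_1=O(\eta)$, and $H'(0)>1$ because $\theta^2>\mu$. If $v_k=0$ and $e_k$ is in the first quadrant, then
$$\det(e_{k+1},\delta_k)=-\det(e_k,Be_k)\le0,$$
so $v_{k+1}\ge0$. Hence there is $\Lambda>1$ such that, for all small $v_*>0$,
$$\Lambda v_k\le v_{k+1}=O(v_*)$$
whenever $0\le v_k\le v_*$, $\eta\le v_*$ and $e_k$ is in the first quadrant.

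The angle between $e_k$ and $e_{k+1}$ is then $O(v_{k+1})$. By geometric growth, the total rotation during this phase is $O(v_*)$. So, for a small fixed $v_*$, the iterates remain in the first quadrant until $v_k$ exceeds $v_*$. At that time, $v_k$ lies in a compact subset of $(0,\infty)$ independent of $\eta$.

The map $H$ has the positive fixed point $\bar v$, where
$$\bar v^2=\frac{\theta^2-\mu}{\mu(1-\mu)}.$$
Also, $|vH'(v)/H(v)|<1$ for $v>0$. In the variable $\ln v$, the map is therefore a strict contraction of every compact interval centred at $\ln\bar v$. From (41), $\limsup_k|v_k-\bar v|=O(\eta)$. At $v_k=\bar v$, the fraction in (42) equals $(1-\mu)(\theta-\mu)/(\theta+\mu)$. Letting $\eta\to0$ proves (39).

The right side of (39) increases with $t$ and equals $(1-\sqrt{\alpha m})^2$ at $t=t^*$. Together with the first bound, this gives $Q\ge1-\sqrt{\alpha m}$.

The left inequality in (40) follows from Theorem 3.7. For the right one, $-\ln Q\le-\ln(1-r)$ if $t\le t^*$. If $t>t^*$, then $\mu=\theta r$, and (39) gives
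$$-\ln Q\le\operatorname{artanh}r-\tfrac12\ln(1-\theta r).$$
Both expressions are at most $(1+\varepsilon)r$, since $r\le\theta\le c_0\varepsilon^4$. □

The usual adaptive parameters cannot reach this rate with a fixed step.

**Proposition 4.2** *Suppose a rule $t=t(s,y)$ satisfies $t(s,\lambda s)=c\lambda$ for some constant $c$ and all $\lambda>0$. For every fixed step length, its worst-case factor on symmetric linear systems with eigenvalues in $[m,L]$ is at least $(L-m)/(L+m)$. The same holds for the modified secant direction of [16] with parameter (5).*

*Proof* For the scalar equation $\lambda x=0$, (3) gives $d_k=-cF_k$ for $k\ge1$. The vector $z$ of [16] is then a positive multiple of $s$, so its direction has this form with $c=\xi-\gamma$. Except when $\alpha\lambda=1$, the convergence factor is $|1-\alpha c\lambda|$. Its supremum over $\lambda\in[m,L]$ is at least $(L-m)/(L+m)$. □

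This covers the Hager–Zhang parameter ($c=2$), the Dai–Kou parameter ($c=1$) and the choices in [3,4]. It holds even if $\alpha$, $\xi$ and $\gamma$ are tuned using $m$ and $L$.

## 5 Conclusion

In this work, we showed that the DL parameter can accelerate a CG method that performs no line search. For symmetric positive definite linear systems and small $\alpha L$ and $\alpha t$, the worst-case exponent is asymptotically $\min\{\alpha t,m/t\}$. This identifies $\sqrt{m/\alpha}$ as the asymptotically optimal constant parameter in $(0,1/\alpha)$. The convergence bound extends locally to smooth nonlinear systems with a symmetric positive definite Jacobian at the solution.

The tuning requires bounds $m$ and $L$, and we have not estimated the constant $c_0$. Whether acceleration persists up to $\alpha=1/L$ remains open.
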